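\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,braket,booktabs,cite,tcolorbox,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\id}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\LOCC}{\mathrm{LOCC}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\ER}{E_R^\infty}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\newcommand{\Smin}{S_{\min}}
\newcommand{\Eb}{\overline{E}}
\newcommand{\kb}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}

\title{One defect is enough: the worst-case entanglement cost\\ of Wasserstein almost i.i.d.\ sources}
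\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Girardi, Lee, Hayashi and Lami proved that the generalised quantum Stein's lemma holds for Wasserstein almost i.i.d.\ sources. Hence every such source along a finite-dimensional state $\rho_{AB}$ can be distilled by non-entangling operations at the same optimal rate $\ER(\rho)$. We ask how expensive these sources can be to prepare, and we find the exact answer for every $\rho$. With $\Smin=\min\{S(A),S(B)\}$, the largest cost per site is $\Smin$ under LOCC and $\frac12(\Smin+\ER(\rho))$ under non-entangling operations. The largest squashed entanglement per site is $\frac12 I(A{:}B)$. All three values are attained by one source, which becomes exactly i.i.d.\ when a single site is discarded. With $k$ defective sites of dimension $d$ each, the worst-case costs are maximal for infidelities below $1-d^{-2k}$, and at most the i.i.d.\ costs above this threshold. In particular, unless $\rho$ saturates the Araki--Lieb inequality, one suitably correlated defect makes the source irreversible under non-entangling operations.
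\end{abstract}

\tableofcontents

\section{Introduction}

The generalised quantum Stein's lemma (GQSL)~\cite{HY,Lami} states that $\rho^{\otimes n}$ can be tested against all separable states with optimal error exponent $\ER(\rho)$, the regularised relative entropy of entanglement. This number is also the rate at which ebits can be distilled from $\rho$ by non-entangling operations~\cite{BP,BD}.

Real sources are not exactly independent and identically distributed (i.i.d.), and several notions of almost i.i.d.\ source have recently been proposed~\cite{MSR,GDL}. The GQSL was extended to the sources of Mazzola, Sutter and Renner (MSR) in~\cite{MSR2}. Girardi, Lee, Hayashi and Lami~\cite{GLHL} then extended it to every sequence $(\rho_n)_n$ at quantum Wasserstein distance $o(n)$ from $\rho^{\otimes n}$. Their theorem is a worst-case statement: the least favourable state in a Wasserstein ball of sublinear radius has the same exponent as the centre of the ball.

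Distillation is one half of entanglement manipulation. The other half suggests the following question.
\begin{center}
\textit{How much entanglement does it take to prepare the least favourable state\\ in a Wasserstein ball of sublinear radius around $\rho^{\otimes n}$?}
\end{center}

We answer it for every finite-dimensional $\rho$. Under local operations and classical communication (LOCC), nothing beats compressing and teleporting the share with the smaller entropy. Under non-entangling (NE) operations, the answer lies exactly halfway between this trivial rate and the Stein exponent. The GQSL enters both directions of the proof of the second formula. We also find the largest squashed entanglement in the ball. For small errors, all three worst cases occur already at Wasserstein distance at most one (Section~\ref{sec:main}). We then identify the states for which these effects on the costs are absent, and we obtain an exact law for the entanglement of formation with $k$ defects (Section~\ref{sec:appl}).

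\subsection{Preliminary notation}

A site is a pair $AB$ with finite local dimensions $d_A,d_B\ge2$, and $d\coloneqq d_Ad_B$. We fix a state $\rho$ on $AB$. Entropies without a subscript refer to $\rho$, and
\[
\Smin\coloneqq\min\{S(A),S(B)\}.
\]
Logarithms are in base two. Entanglement on $n$ sites always refers to the cut $A^n{:}B^n$. We write $\SEP$ for the set of separable states, $\Phi_M$ for the maximally entangled state of Schmidt rank $M$, and $X^\Gamma$ for the partial transpose on Alice's side. A \emph{test} is an operator $0\le X\le\id$. The fidelity is $F(\omega,\tau)\coloneqq\|\sqrt\omega\sqrt\tau\|_1^2$. By data processing, every test satisfies
\begin{equation}\label{eq:fidtest}
\sqrt{F(\omega,\tau)}\le\sqrt{\Tr\tau X}+\sqrt{1-\Tr\omega X}.
\end{equation}

\subsection{Entanglement costs and entanglement measures}

A channel is \emph{non-entangling} if it maps separable states to separable states. Every LOCC channel has this property.

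\begin{Def}
For $\OO\in\{\LOCC,\NE\}$, a bipartite state $\omega$ and $\e\in(0,1)$, let
\[
F_\OO(\omega,M)\coloneqq\sup_{\Lambda\in\OO}F\big(\omega,\Lambda(\Phi_M)\big),\qquad
C^\e_\OO(\omega)\coloneqq\min\{\log M: F_\OO(\omega,M)\ge1-\e\}.
\]
The \emph{$\OO$-cost} of a source $(\rho_n)_n$ is $\lim_{\e\to0}\limsup_n\frac1nC^\e_\OO(\rho_n)$. For the i.i.d.\ source we denote it by $E_C^\OO(\rho)$, and we abbreviate $E_C\coloneqq E_C^{\LOCC}$.
\end{Def}

The function $F_\OO(\omega,M)$ is non-decreasing in $M$. An LOCC channel maps $\Phi_M$ to a mixture of vectors of Schmidt rank at most $M$. The corresponding facts for NE channels are also standard.

\begin{lemma}[\cite{BP,BD}]\label{lem:NE}
If $\Lambda\in\NE$, then $\Lambda(\Phi_M)=M\tau_+-(M-1)\tau_-$ with $\tau_\pm\in\SEP$. Conversely, let $\tau$ be a state, and suppose that $\tau+s\tau_-$ is proportional to a separable state for some $\tau_-\in\SEP$ and $0\le s\le M-1$. Then $\tau=\Lambda(\Phi_M)$ for some $\Lambda\in\NE$.
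\end{lemma}

\begin{proof}
The state $\Phi_M$ has such a decomposition into the isotropic states of fidelity $1/M$ and $0$, which are separable. For the converse, take $\Lambda(x)=\Tr[x\Phi_M]\tau+\Tr[x(\id-\Phi_M)]\tau_-$ and use that $\Tr[x\Phi_M]\le1/M$ for $x\in\SEP$.
\end{proof}

The entanglement of formation $E_F$ is the least average entanglement entropy of a pure-state decomposition, and $E_C(\rho)=\lim_n\frac1nE_F(\rho^{\otimes n})$~\cite{HHT}. The squashed entanglement~\cite{CW04} is $\Esq(\omega)\coloneqq\frac12\inf I(A{:}B|E)$, where the infimum is over finite-dimensional extensions of $\omega$. Finally, $\ER(\rho)\coloneqq\lim_n\frac1n\min_{\tau\in\SEP}D(\rho^{\otimes n}\|\tau)$. We recall the standard chain
\begin{equation}\label{eq:chain}
\max\{S(A),S(B)\}-S(AB)\le\ER(\rho)\le E_C(\rho)\le E_F(\rho)\le\Smin,
\end{equation}
whose first inequality is from~\cite{PVP}.

\subsection{Almost i.i.d.\ sources}

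Two $n$-site states are neighbouring if they agree after one site is traced out. The norm $\|\cdot\|_{W_1}$ has as its unit ball the convex hull of the differences of neighbouring states~\cite{DMTL}.

\begin{Def}
A source $(\rho_n)_n$ is \emph{$W_1$ almost i.i.d.\ along $\rho$}~\cite{GDL} if $\|\rho_n-\rho^{\otimes n}\|_{W_1}=o(n)$. It is a \emph{$k$-defect source along $\rho$} if, for all $n>k$, the state $\rho_n$ belongs to the convex set
\[
\mathcal F^{(n)}_k\coloneqq\big\{\omega:\ \Tr_{1,\dots,k}\omega=\rho^{\otimes(n-k)}\big\}.
\]
\end{Def}

Resetting the first $k$ sites one at a time shows that $\|\omega-\rho^{\otimes n}\|_{W_1}\le2k$ on $\mathcal F_k^{(n)}$. For $k=1$ the distance is at most $1$. We stress that the defective sites may be correlated with the others. The constant-size defect and MSR sources reviewed in~\cite{GLHL} are instead defined by a condition on an extension of $\rho_n$ to purifying systems.

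\begin{thm}[{\cite[Theorem 11 and Proposition 24]{GLHL}}]\label{thm:GLHL}
Let $(\rho_n)_n$ be $W_1$ almost i.i.d.\ along $\rho$. Then the hypothesis testing relative entropy satisfies $\frac1nD_H^\e(\rho_n\|\SEP)\to\ER(\rho)$ for all $\e\in(0,1)$. Moreover, $-\frac1n\log\rho_n$ converges to $S(\rho)$ in probability under $\rho_n$.
\end{thm}

We use this theorem through three consequences.
\begin{itemize}
\item[(S1)] There are tests $T_n$ with $\Tr\rho_nT_n\to1$ and $\max_{\tau\in\SEP}\Tr\tau T_n\le2^{-n\ER(\rho)+o(n)}$. To see this, let $\e\to0$ slowly.
\item[(S2)] For all $\eta,\delta>0$ and large $n$, some state $\rho_n'$ within trace distance $\eta$ of $\rho_n$ satisfies $\rho_n'\le2^{n(\ER(\rho)+\delta)}\tau_n$ with $\tau_n\in\SEP$. This follows from $D_{\max}^{\eta}\le D_H^{1-\eta^2}$, recalled in~\cite[Lemma 13]{GLHL}.
\item[(S3)] For all $\delta>0$ there are projectors $Q_n$ on $A^n$ or on $B^n$, of rank at most $2^{n(\Smin+\delta)}$, with $\Tr\rho_nQ_n\to1$. Indeed, sitewise channels preserve the neighbour relation, so the two marginals of $\rho_n$ are $W_1$ almost i.i.d.\ along $\rho_A$ and $\rho_B$.
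\end{itemize}
Lemma~\ref{lem:NE} gives $\Lambda(\Phi_M)\le M\tau_+$. Combining this with (S1) and~\eqref{eq:fidtest}, every $W_1$ almost i.i.d.\ source obeys
\begin{equation}\label{eq:floor}
\liminf_n\tfrac1nC^\e_{\LOCC}(\rho_n)\ge\liminf_n\tfrac1nC^\e_{\NE}(\rho_n)\ge\ER(\rho)\qquad\forall\,\e\in(0,1).
\end{equation}
The one-shot NE distillable entanglement equals $D_H^\e(\cdot\|\SEP)$ up to rounding~\cite{BD}. Hence every such source has NE distillation rate $\ER(\rho)$.

\subsection{Comparison with previous works}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Rate per site}&\textbf{i.i.d.}&\textbf{Maximum over $W_1$ sources}&\textbf{Work}\\
\midrule
NE distillation&$\ER(\rho)$&$\ER(\rho)$&\cite{GLHL}\\
NE cost&$E_C^{\NE}(\rho)$&$\frac12\big(\Smin+\ER(\rho)\big)$&Theorem~\ref{thm:main}\\
LOCC cost&$E_C(\rho)$&$\Smin$&Theorem~\ref{thm:main}\\
Squashed entanglement&$\Esq(\rho)$&$\frac12I(A{:}B)$&Theorem~\ref{thm:main}\\
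\bottomrule
\end{tabular}
\caption{Entanglement rates of sources along a finite-dimensional state $\rho$.}\label{tab}
\end{table}

Our results are summarised in Table~\ref{tab}. Earlier results on these quantities for almost i.i.d.\ sources establish robustness. For MSR sources, the squashed entanglement rate is $\Esq(\rho)$~\cite[Corollary 5.1]{MSR}, and the LOCC cost is at most $E_C(\rho)$~\cite[Theorem 27]{Datta}. Wyderka et al.~\cite{Wyderka} showed that the \emph{cheapest} $W_1$ almost i.i.d.\ source has LOCC cost $E_C(\rho)$; the underlying inequality was also obtained in~\cite{Schmitt,MRS}. We determine the \emph{most expensive} one. In particular, neither of the two MSR results extends to the Wasserstein class.

That a small subsystem can control a large amount of entanglement is the locking effect of Horodecki et al.~\cite{HHHO}. Christandl and Winter~\cite{CW05} proved it for the squashed entanglement by applying an uncertainty relation to the flower states, which were recently revisited by Sen and Lami~\cite{SL}. In our language, flower states give one-defect sources along a shared random bit. Similarly, the random subspaces of Hayden, Leung and Winter~\cite{HLW} give $W_1$ almost i.i.d.\ sources along white noise with nearly maximal $E_F$. Lami and Regula~\cite{LR} discovered that some i.i.d.\ sources are irreversible under NE operations, and we follow their method of bounding the cost with a witness that is small on all separable states.

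These works concern particular states. Our contribution is to treat every reference state, with matching upper and lower bounds and with the exact error threshold. The proof borrows the Gaussian-width approach to entanglement of Aubrun and Szarek~\cite{AS} and the uncertainty relation for channels of Gao, Junge and LaRacuente~\cite{GJL}.

\section{The most expensive Wasserstein almost i.i.d.\ source}\label{sec:main}

Set
\[
\Eb_{\LOCC}\coloneqq\Smin,\qquad\Eb_{\NE}\coloneqq\frac{\Smin+\ER(\rho)}2 .
\]

\begin{tcolorbox}[colback=blue!4,colframe=blue!50!black]
\begin{thm}[Worst-case entanglement of $W_1$ almost i.i.d.\ sources]\label{thm:main}
Let $\rho$ be any state on $AB$. In each statement, $\OO$ ranges over $\{\LOCC,\NE\}$.
\begin{enumerate}
\item \emph{(Upper bounds.)} Every $W_1$ almost i.i.d.\ source along $\rho$ satisfies, for all $\e\in(0,1)$,
\[
\limsup_n\tfrac1nC^\e_\OO(\rho_n)\le\Eb_\OO,\qquad\limsup_n\tfrac1n\Esq(\rho_n)\le\tfrac12I(A{:}B).
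\]
\item \emph{(One defect is enough.)} For every $k\ge1$ there is a $k$-defect source $(\omega_n)_n$ along $\rho$, the same for both classes, such that for all $0<\e<1-d^{-2k}$,
\[
\lim_n\tfrac1nC^\e_\OO(\omega_n)=\Eb_\OO,\qquad\lim_n\tfrac1n\Esq(\omega_n)=\tfrac12I(A{:}B).
\]
\item \emph{(Beyond the threshold.)} If $1-d^{-2k}<\e<1$, every $k$-defect source along $\rho$ satisfies $\limsup_n\frac1nC^\e_\OO(\rho_n)\le E_C^\OO(\rho)$.
\end{enumerate}
\end{thm}
\end{tcolorbox}

\begin{proof}
The source is constructed in Section~\ref{sec:ouv}. Parts 1 and 3 are proved in Section~\ref{sec:act1}. The lower bounds in part 2 are proved in Section~\ref{sec:act2} for the costs and in Section~\ref{sec:act3} for the squashed entanglement.
\end{proof}

As an example, let $\rho$ be the maximally mixed state of two qubits and let $k=1$. Nothing can be distilled from $(\omega_n)_n$ at a positive rate. Yet preparing $\omega_n$ with any fixed fidelity above $1/16$ takes one ebit per site under LOCC, and half an ebit per site under NE operations.

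The construction is probabilistic. Also, the costs are those of preparing $\rho_n$ once, which is the usual meaning for a source. We do not determine the worst case of the further regularised quantity $\frac1nE_C(\rho_n)$. Since $\Esq\le E_C$, part 2 shows that it is asymptotically at least $\frac12I(A{:}B)$.

\section{Applications}\label{sec:appl}

\subsection{Wasserstein balls and irreversibility}

We first answer the question of the introduction in the uniform setting of~\cite{GLHL}.

\begin{cor}
Let $w_n\to\infty$ with $w_n=o(n)$. For $\OO\in\{\LOCC,\NE\}$ and all $\e\in(0,1)$,
\[
\lim_n\frac1n\max\big\{C^\e_\OO(\omega):\ \|\omega-\rho^{\otimes n}\|_{W_1}\le w_n\big\}=\Eb_\OO .
\]
\end{cor}

\begin{proof}
The maximisers form a $W_1$ almost i.i.d.\ source, so part 1 gives the upper bound. For the lower bound, choose $k$ with $d^{-2k}<1-\e$. The state $\omega_n$ of part 2 lies in the ball once $w_n\ge2k$.
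\end{proof}

\begin{cor}[A dichotomy]\label{cor:dich}
If $S(AB)=|S(A)-S(B)|$, then every $W_1$ almost i.i.d.\ source along $\rho$ has LOCC cost, NE cost and NE distillation rate equal to $\Smin$. For every other $\rho$ there is a one-defect source whose LOCC cost exceeds $E_C(\rho)$, and for which
\[
\text{NE distillation rate}\;<\;\text{NE cost}\;<\;\text{LOCC cost}.
\]
\end{cor}

\begin{proof}
In the first case all terms of~\eqref{eq:chain} coincide, and the claim follows from~\eqref{eq:floor} and part 1. In the second case, by~\eqref{eq:chain} and part 2, it suffices to show that $E_F(\rho)<\Smin$.

Say $S(A)\le S(B)$, and suppose that $E_F(\rho)=S(A)$. By strict concavity of the entropy, every member of every pure-state decomposition of $\rho$ then has marginal $\rho_A$. Each unit vector in the support of $\rho$ occurs in some decomposition. By polarisation, $\Tr_B\kb uv=\braket{v|u}\rho_A$ for all $u,v$ in the support. Thus $A$ is uncorrelated with a purifying system $C$, and $S(B)=S(AC)=S(A)+S(AB)$. This is the first case.
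\end{proof}

The argument also shows that every full-rank state falls in the second case.

\subsection{Entanglement of formation with \texorpdfstring{$k$}{k} defects}

We need two known results. For a unit vector $\phi$ on $n$ sites, with squared Schmidt coefficients $\mu_1\ge\mu_2\ge\cdots$, put $f_\phi(r)\coloneqq\sum_{j\le2^{nr}}\mu_j$. By~\cite[Lemma 1]{BuD},
\begin{equation}\label{eq:BuD}
F_{\LOCC}(\omega,\lfloor2^{nr}\rfloor)=\max\sum_xp_xf_{\phi_x}(r),
\end{equation}
where the maximum is over pure-state decompositions $(p_x,\phi_x)_x$ of $\omega$. The second result is the strong converse~\cite[Theorem 8]{Wyderka},~\cite[Theorem 3.1]{Schmitt}: if $r<E_C(\rho)$, then $F_{\LOCC}(\rho^{\otimes n},\lfloor2^{nr}\rfloor)\to0$.

\begin{tcolorbox}[colback=blue!4,colframe=blue!50!black]
\begin{thm}\label{thm:EF}
For every state $\rho$ on $AB$ and every $k\ge1$,
\[
\lim_n\frac1n\max_{\omega\in\mathcal F^{(n)}_k}E_F(\omega)=\big(1-d^{-2k}\big)\Smin+d^{-2k}E_C(\rho).
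\]
\end{thm}
\end{tcolorbox}

\begin{proof}
We have $\mu_j\le1/j$. Comparing $\mu$ also with the distribution proportional to $1/j$ on $j\le d_A^n$ gives $0\le H(\mu)-\sum_j\mu_j\log j\le O(\log n)$. Hence, uniformly in $\phi$,
\begin{equation}\label{eq:integral}
\frac1nH(\mu)=\int_0^{\log d_A}\big(1-f_\phi(r)\big)\,dr+o(1).
\end{equation}

For the lower bound, take $\omega_n$ from part 2 of Theorem~\ref{thm:main}. The fidelity~\eqref{eq:BuD} has upper limit at most $d^{-2k}$ for $r<\Smin$. It tends to zero for $r<E_C(\rho)$, as we see by discarding the defects and applying the strong converse. Now average~\eqref{eq:integral} over a decomposition attaining $E_F(\omega_n)$ and use Fatou's lemma.

For the upper bound, take any $k$-defect source, and fix $r_1>E_C(\rho)$ and $r_2>\max\{r_1,\Smin\}$. Choose a decomposition attaining~\eqref{eq:BuD} at $r_1$. By part 3, $\sum_xp_xf_{\phi_x}(r)\ge d^{-2k}-o(1)$ for $r\ge r_1$. By Ky Fan's principle and (S3) with $\delta=r_2-\Smin$, the same average is at least $\Tr\rho_nQ_n=1-o(1)$ for $r\ge r_2$. Therefore
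\[
\limsup_n\tfrac1nE_F(\rho_n)\le r_1+(1-d^{-2k})(r_2-r_1).
\]
Let $r_1\to E_C(\rho)$ and $r_2\to\Smin$.
\end{proof}

\subsection{The full range of rates}

\begin{cor}
Consider all $W_1$ almost i.i.d.\ sources along $\rho$. The possible limits of $\frac1n\Esq(\rho_n)$ form the interval $[\Esq(\rho),\frac12I(A{:}B)]$, and each is attained with one defect. The possible limits of $\frac1nE_F(\rho_n)$ form the interval $[E_C(\rho),\Smin]$.
\end{cor}

\begin{proof}
The average one-site marginal $\bar\rho_n$ of $\rho_n$ tends to $\rho$~\cite{DMTL}. Superadditivity and convexity~\cite{CW04} give $\Esq(\rho_n)\ge n\Esq(\bar\rho_n)$. By~\cite[Corollary 4]{Wyderka}, $E_F(\rho_n)\ge E_C(\rho_n)\ge nE_C(\bar\rho_n)$. All three measures are continuous in fixed dimension~\cite{AF,Winter}, which gives the lower endpoints. The upper endpoints are bounds by part 1 of Theorem~\ref{thm:main} and by subadditivity of the entropy, respectively.

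The i.i.d.\ source attains the lower endpoints. The upper ones are attained by part 2 with $k=1$, and by Theorem~\ref{thm:EF} with $k$ growing slowly enough. For each $n$, apply the intermediate value theorem on the segment joining the extremal state to $\rho^{\otimes n}$. This gives all values in between.
\end{proof}

\begin{rem}[No Uhlmann theorem for $W_1$]
Suppose that $\Esq(\rho)<\frac12I(A{:}B)$, and let $\psi_{ABC}$ purify $\rho$. Then no sequence of extensions of $(\omega_n)_n$ is $W_1$ almost i.i.d.\ along $\psi$. Otherwise we could apply a nearly optimal squashing channel to each copy of $C$, and the $W_1$ continuity of the entropy~\cite[Theorem 9.1]{DT} would give $\limsup_n\frac1n\Esq(\omega_n)\le\Esq(\rho)$. The MSR definition assumes a good extension from the start, which explains its different behaviour.
\end{rem}

\section{Proof of Theorem~\ref{thm:main}}

The idea is to let the defect purify a small random subsystem of the i.i.d.\ state. This leaves the marginal of the other sites unchanged, but confines the joint state to a subspace of relative dimension $d^{-2k}$. We show that states of low entanglement cannot favour this subspace.

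If $\rho$ is pure, then $\Eb_\OO=\ER(\rho)=\Esq(\rho)=\frac12I(A{:}B)$. The i.i.d.\ source then satisfies the lower bounds in part 2, by~\eqref{eq:floor} and the additivity of $\Esq$. Except in Section~\ref{sec:act1}, we therefore assume that $\rho$ is mixed.

\subsection{Ouverture. A random subsystem of an i.i.d.\ state}\label{sec:ouv}

Write $\sigma\coloneqq\rho^{\otimes m}$, $\sA\coloneqq A^m$, $\sB\coloneqq B^m$ and $\delta\coloneqq m^{-1/3}$. A family $(e_{ij})_{i,j=1}^K$ is a system of \emph{matrix units} if $e_{ij}^\dagger=e_{ji}$ and $e_{ij}e_{i'j'}=\delta_{ji'}e_{ij'}$. For an operator $X$ on $\sA\sB$, let
\[
\|X\|_{(M)}\coloneqq\sup|\bra\xi X\ket{\xi'}|,
\]
where $\xi,\xi'$ range over vectors of norm at most one and Schmidt rank at most $M$.

\begin{prop}[Random subsystem]\label{prop:sub}
Let $\rho$ be mixed and fix $K\ge2$. For all large $m$ there are matrix units $(e_{ij})_{i,j=1}^K$ commuting with $\sigma$, and a contraction $L$ on $\sA\sB$, with the following properties. Put
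\[
P\coloneqq\sum_je_{jj},\qquad\Delta_{ij}\coloneqq L\big(e_{ij}-\delta_{ij}P/K\big)L^\dagger .
\]
Then, as $m\to\infty$,
\begin{equation}\label{eq:gentle}
\Tr\sigma P\to1,\qquad\|(\id-L)\sqrt\sigma\|_2\to0,\qquad\|(\id-L^\dagger)\sqrt\sigma\|_2\to0,
\end{equation}
and, for all $i,j$,
\begin{align}
\|\Delta_{ij}\|_{(M)}&\to0\qquad\text{for }M=2^{m(\Smin-2\delta)},\label{eq:a}\\
\|\Delta_{ij}\|_{(1)}&\le2^{-m\Eb_{\NE}+o(m)},\label{eq:b}\\
\|\Delta_{ij}^\Gamma\|_\infty&\le2^{-mI(A:B)/2+o(m)}.\label{eq:c}
\end{align}
\end{prop}

\subsubsection{Technical ingredients}

We use three standard facts, in which $c_0$ denotes a universal constant and $\|\cdot\|_{\psi_2}$ the subgaussian norm.
\begin{itemize}
\item[(P1)] Let $U$ be Haar distributed on $\mathrm U(D)$, $D\ge3$. If a real function $f$ is $\ell$-Lipschitz for $\|\cdot\|_2$, then $\|f(U)-\EE f(U)\|_{\psi_2}\le c_0\ell/\sqrt D$~\cite[Theorem 5.17]{Meckes}.
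\item[(P2)] Let $(X_u)_u$ be a centred real process indexed by a bounded subset of a Euclidean space, with $\|X_u-X_v\|_{\psi_2}\le\ell\|u-v\|$. Then $\EE\sup_uX_u\le c_0\ell\,\EE\sup_u\langle g,u\rangle$, where $g$ is a standard Gaussian vector. This is Talagrand's comparison inequality~\cite[Corollary 8.6.3]{Vershynin}.
\item[(P3)] Let $N_l$ be $D_1\times D_2$ matrices, and let $g_l$ be independent standard complex Gaussians. If $v$ bounds both $\|\sum_lN_lN_l^\dagger\|_\infty$ and $\|\sum_lN_l^\dagger N_l\|_\infty$, then $\EE\|\sum_lg_lN_l\|_\infty\le c_0\sqrt{v\log(D_1+D_2)}$~\cite[Theorem 4.1.1]{Tropp}.
\end{itemize}

The contraction $L$ combines a Stein test with two local cutoffs.

\begin{lemma}[Filter]\label{lem:filter}
There are contractions $L$ satisfying the last two limits in~\eqref{eq:gentle}, and such that
\begin{gather}
\|\Tr_{\sB}L\sigma L^\dagger\|_\infty\le2^{-m(S(A)-\delta)},\qquad\|\Tr_{\sA}L\sigma L^\dagger\|_\infty\le2^{-m(S(B)-\delta)},\label{eq:flat}\\
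\|L^\dagger\xi\|^2\le2^{-m\ER(\rho)+o(m)}\quad\text{uniformly over product unit vectors }\xi.\label{eq:radius}
\end{gather}
\end{lemma}

\begin{proof}
Let $T$ be the test of (S1) for $\sigma$. Let $Q_{\sA}$ be the spectral projector of $\Tr_{\sB}T\sigma T$ onto the eigenvalues not exceeding $2^{-m(S(A)-\delta)}$, and define $Q_{\sB}$ likewise. Set $Q\coloneqq Q_{\sA}\otimes Q_{\sB}$ and $L\coloneqq QT$. Then $\Tr_{\sB}L\sigma L^\dagger\le Q_{\sA}(\Tr_{\sB}T\sigma T)Q_{\sA}$, and symmetrically for $\sB$, which gives~\eqref{eq:flat}. If $\xi$ is a product vector, so is $Q\xi$. Hence~\eqref{eq:radius} follows from $T^2\le T$ and (S1).

The rank of $\id-Q_{\sA}$ is at most $2^{m(S(A)-\delta)}$. By Chebyshev's inequality, the eigenvalues of $\sigma_{\sA}$ above $2^{-m(S(A)-\delta/2)}$ have total weight $o(1)$. Thus
\[
\Tr\sigma_{\sA}(\id-Q_{\sA})\le o(1)+2^{-m\delta/2}\to0 .
\]
The same holds for $\sB$, so $\Tr\sigma Q\to1$. Every test $X$ satisfies $\|(\id-X)\sqrt\sigma\|_2^2\le\Tr\sigma(\id-X)$. The two limits now follow from $\id-QT=(\id-Q)+Q(\id-T)$ and $\id-TQ=(\id-T)+T(\id-Q)$.
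\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:sub}}

We write $\lesssim$ for an inequality that holds up to a factor polynomial in $m$.

\paragraph{Step 1: Construction.}
The state $\sigma$ has at most $(m+1)^d$ distinct nonzero eigenvalues. Keep the eigenspaces with eigenvalue at least $2^{-m(S(AB)+\delta)}$ and total weight at least $(m+1)^{-d-1}$. The others have total weight $o(1)$. From each kept eigenspace remove fewer than $K$ dimensions, so that its dimension becomes a multiple of $K$. This removes weight at most $K\|\rho\|_\infty^m$ from each, which is exponentially small because $\rho$ is mixed.

We obtain polynomially many orthogonal projectors $P_t$, of ranks $D_t\to\infty$, with $\sigma P_t=\lambda_tP_t$ and
\begin{equation}\label{eq:pieces}
\sum_t\Tr\sigma P_t\to1,\qquad\frac1{\lambda_tD_t}\lesssim1,\qquad\lambda_t\ge2^{-m(S(AB)+\delta)}.
\end{equation}
Identify the range of $P_t$ with $\mathbb C^K\otimes\mathbb C^{D_t/K}$, let $U_t$ be a Haar unitary on it, and put
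\[
e_{ij}\coloneqq\sum_tU_t\big(\kb ij\otimes\id\big)U_t^\dagger .
\]
These are matrix units commuting with $\sigma$, and $P=\sum_tP_t$. With $L$ from Lemma~\ref{lem:filter}, all of~\eqref{eq:gentle} holds.

Now fix $i,j,t$, and let $Z\coloneqq U_t(\kb ij\otimes\id)U_t^\dagger-\delta_{ij}P_t/K$. This random matrix has mean zero. For any matrix $Y$, the function $U_t\mapsto\operatorname{Re}\Tr Y^\dagger Z$ is $2\|Y\|_2$-Lipschitz. By (P1),
\begin{equation}\label{eq:subg}
\|\operatorname{Re}\Tr Y^\dagger Z\|_{\psi_2}\le2c_0\|Y\|_2/\sqrt{D_t}.
\end{equation}
Let $(u_l)_l$ be an orthonormal basis of the range of $P_t$, and set $v_l\coloneqq Lu_l$ and $\theta\coloneqq\sum_l\kb{v_l}{v_l}$. Since $\theta\le L\sigma L^\dagger/\lambda_t$, equation~\eqref{eq:flat} gives
\begin{equation}\label{eq:theta}
\|\theta_{\sA}\|_\infty\le2^{-m(S(A)-\delta)}/\lambda_t,\qquad\|\theta_{\sB}\|_\infty\le2^{-m(S(B)-\delta)}/\lambda_t .
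\end{equation}

\paragraph{Step 2: Vectors of bounded Schmidt rank.}
Let $\mathcal C$ be the set of vectors $P_tL^\dagger\xi$, where $\|\xi\|\le1$ and $\xi$ has Schmidt rank at most $M$. This set is invariant under phases. Let $\kappa$ be the largest norm of its elements. For $x,y,x',y'\in\mathcal C$,
\[
\big\|\kb xy-\kb{x'}{y'}\big\|_2\le\kappa\big(\|x-x'\|+\|y-y'\|\big).
\]
By~\eqref{eq:subg}, we may apply (P2) to the process $\operatorname{Re}\bra xZ\ket y$ on $\mathcal C\times\mathcal C$. With $g\coloneqq\sum_lg_lu_l$, this yields
\[
\EE\|LZL^\dagger\|_{(M)}\lesssim\frac{\kappa}{\sqrt{D_t}}\,\EE\sup_\xi|\braket{\xi|Lg}| .
\]
Regard vectors on $\sA\sB$ as $d_A^m\times d_B^m$ matrices. Then $\|\xi\|_1\le\sqrt M$, so $|\braket{\xi|Lg}|\le\sqrt M\,\|\sum_lg_lv_l\|_\infty$. For this Gaussian series, the two sums in (P3) are $\theta_{\sA}$ and $\theta_{\sB}^T$. Using~\eqref{eq:theta} and~\eqref{eq:pieces}, we find
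\begin{equation}\label{eq:rank}
\EE\|LZL^\dagger\|_{(M)}\lesssim\kappa\sqrt M\;2^{-m(\Smin-\delta)/2}.
\end{equation}
For $M=2^{m(\Smin-2\delta)}$ we use $\kappa\le1$. The right-hand side is then at most $2^{-m\delta/2}$, which decays faster than any inverse polynomial. For $M=1$ we bound $\kappa$ by~\eqref{eq:radius}. The right-hand side is then at most $2^{-m\Eb_{\NE}+o(m)}$.

\paragraph{Step 3: The partial transpose.}
The map $Z\mapsto\|(LZL^\dagger)^\Gamma\|_\infty$ is a seminorm, and hence a supremum of functionals $\operatorname{Re}\Tr Y^\dagger Z$ over a bounded set of matrices $Y$. By~\eqref{eq:subg} and (P2),
\[
\EE\|(LZL^\dagger)^\Gamma\|_\infty\lesssim\frac1{\sqrt{D_t}}\,\EE\Big\|\sum_{l,l'}g_{ll'}\big(\kb{v_l}{v_{l'}}\big)^\Gamma\Big\|_\infty .
\]
For $N=(\kb vw)^\Gamma$, a computation of matrix entries gives $NN^\dagger=w_{\sA}^T\otimes v_{\sB}$ and $N^\dagger N=v_{\sA}^T\otimes w_{\sB}$, where $v_{\sA}\coloneqq\Tr_{\sB}\kb vv$ and so on. Both sums in (P3) therefore equal $\theta_{\sA}^T\otimes\theta_{\sB}$. By~\eqref{eq:theta} and~\eqref{eq:pieces},
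\begin{equation}\label{eq:pt}
\EE\|(LZL^\dagger)^\Gamma\|_\infty\lesssim\sqrt{\frac{2^{-m(S(A)+S(B)-2\delta)}}{\lambda_t^2D_t}}\lesssim2^{-m(I(A:B)-3\delta)/2}.
\end{equation}

\paragraph{Step 4: Choice of the unitaries.}
Summing~\eqref{eq:rank} and~\eqref{eq:pt} over $t$ costs a polynomial factor, and bounds the expectations of the $3K^2$ quantities in~\eqref{eq:a}--\eqref{eq:c}. By Markov's inequality, with probability at least $1/4$ none of them exceeds $4K^2$ times its expectation. Any such choice of $(U_t)_t$ proves the proposition.\qed

\subsubsection{The source}

Let $m\coloneqq n-k$ and $K\coloneqq d^k$. Let $J\coloneqq A^kB^k$ denote the first $k$ sites, and let $(\ket j)_{j=1}^K$ be an orthonormal basis of $J$ made of product vectors. For large $n$, use Proposition~\ref{prop:sub} to define
\begin{equation}\label{eq:source}
\Pi\coloneqq\frac1K\sum_{i,j}\kb ij_J\otimes e_{ij},\qquad
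\omega_n\coloneqq K\,\Pi\,(\id_J\otimes\sigma)+\frac{\id_J}K\otimes(\id-P)\sigma .
\end{equation}
For the remaining $n$, let $\omega_n\coloneqq\rho^{\otimes n}$. The operator $\Pi$ is a projector commuting with $\id_J\otimes\sigma$, and $\Tr_J\Pi=P/K$. Hence $\omega_n\ge0$ and $\Tr_J\omega_n=\sigma$, so that $\omega_n\in\mathcal F_k^{(n)}$. Moreover,
\begin{equation}\label{eq:onPi}
\Tr\omega_n\Pi=\Tr\sigma P\to1 .
\end{equation}

\subsection{First act. The upper bounds}\label{sec:act1}

The factor $\frac12$ in $\Eb_{\NE}$ comes from the square root in the next lemma. We bound the robustness of entanglement~\cite{VT} through Rudolph's cross norm~\cite{Rudolph}.

\begin{lemma}[Geometric mean bound]\label{lem:mean}
Let $\tau$ be a bipartite state with a marginal of rank at most $R$. Suppose that $\tau\le\Sigma$, where $\Sigma$ is proportional to a separable state. Then $\tau=\Lambda(\Phi_M)$ for some $\Lambda\in\NE$ whenever $M\ge1+4\sqrt{R\Tr\Sigma}$.
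\end{lemma}

\begin{proof}
Write $\Sigma=\sum_x\kb{u_x}{u_x}$ with product vectors $u_x$, and put $v_x\coloneqq\tau\Sigma^{-1}u_x$, the inverse being taken on the support. Since $\sqrt\tau\,\Sigma^{-1}\sqrt\tau\le\id$,
\[
\tau=\sum_x\kb{v_x}{u_x},\qquad\sum_x\|v_x\|^2=\Tr\tau\Sigma^{-1}\tau\le1 .
\]
Each $v_x$ lies in the support of $\tau$, so it has Schmidt rank at most $R$. Its Schmidt coefficients thus sum to at most $\sqrt R\,\|v_x\|$. Inserting the Schmidt decompositions and using the Cauchy--Schwarz inequality, we get
\[
\tau=\sum_yc_y\kb{a_y}{a'_y}\otimes\kb{b_y}{b'_y},\qquad\sum_y|c_y|\le\sqrt R\sum_x\|v_x\|\|u_x\|\le\sqrt{R\Tr\Sigma},
\]
with unit vectors $a_y,a_y',b_y,b_y'$. The polarisation identity
\[
\kb a{a'}=\frac14\sum_{l=0}^3\mathrm i^l\kb{a+\mathrm i^la'}{a+\mathrm i^la'}
\]
writes each tensor factor as a combination of pure states with coefficients of total modulus $2$. So $\tau$ is a combination of product states with coefficients of total modulus at most $4\sqrt{R\Tr\Sigma}$. As $\tau$ is Hermitian, we may replace these coefficients by their real parts. Collect the negative terms into $-s\tau_-$, with $\tau_-\in\SEP$ and $s\le4\sqrt{R\Tr\Sigma}$, and apply Lemma~\ref{lem:NE}.
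\end{proof}

\begin{proof}[Proof of part 1]
Fix $\e\in(0,1)$ and $\gamma>0$, and take $Q_n$ from (S3) with rank at most $R\coloneqq2^{n(\Smin+\gamma)}$. The normalisation of $Q_n\rho_nQ_n$ has fidelity $1-o(1)$ with $\rho_n$. One party can prepare it and teleport a system of dimension at most $R$. This proves the LOCC bound as $\gamma\to0$.

Next take $\rho_n'\le2^{n(\ER(\rho)+\gamma)}\tau_n$ from (S2), and let $\tau$ be the normalisation of $Q_n\rho'_nQ_n$. If $\eta$ is small enough and $n$ is large, the gentle measurement lemma gives
\[
F(\rho_n,\tau)\ge1-\e,\qquad\tau\le\Sigma\coloneqq2\cdot2^{n(\ER(\rho)+\gamma)}Q_n\tau_nQ_n .
\]
Since $Q_n$ is local, $\Sigma$ is proportional to a separable state. Lemma~\ref{lem:mean} yields $C^\e_{\NE}(\rho_n)\le n(\Eb_{\NE}+\gamma)+O(1)$.

Finally, $\Esq(\rho_n)\le\frac12I(A^n{:}B^n)_{\rho_n}=\frac n2I(A{:}B)+o(n)$, by the $W_1$ continuity of the entropy~\cite[Theorem 9.1]{DT} applied to $\rho_n$ and its two marginals.
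\end{proof}

\begin{proof}[Proof of part 3]
Let $\rho_n\in\mathcal F_k^{(n)}$. Averaging it over the $K^2$ Weyl unitaries on $J$ gives $\frac{\id_J}K\otimes\sigma$. Hence $\frac{\id_J}K\otimes\sigma\ge K^{-2}\rho_n$, and $F(\rho_n,\frac{\id_J}K\otimes\sigma)\ge K^{-2}$. At any rate above $E_C^\OO(\rho)$, the state $\frac{\id_J}K\otimes\sigma$ can be prepared with arbitrarily small error. Since $K^{-2}>1-\e$, the claim follows from the dimension-free continuity of the fidelity.
\end{proof}

\subsection{Second act. One test for both costs}\label{sec:act2}

Let $L$ act on the last $m$ sites, and consider the test $X\coloneqq L\Pi L^\dagger$. Since $\Tr_J\omega_n=\sigma$, equations~\eqref{eq:gentle} and~\eqref{eq:onPi} give
\begin{equation}\label{eq:pass}
\sqrt{\Tr\omega_nX}=\|\Pi L^\dagger\sqrt{\omega_n}\|_2\ge\|\Pi\sqrt{\omega_n}\|_2-\|(\id-L^\dagger)\sqrt\sigma\|_2\to1 .
\end{equation}
On the other hand,
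\begin{equation}\label{eq:split}
X=\frac1{K^2}\,\id_J\otimes LPL^\dagger+Y\le\frac{\id}{K^2}+Y,\qquad Y\coloneqq\frac1K\sum_{i,j}\kb ij\otimes\Delta_{ij}.
\end{equation}
Let $\xi=\sum_j\ket j\otimes\xi_j$ be a unit vector of Schmidt rank at most $M$. The vectors $\ket j$ are product, so each $\xi_j$ also has Schmidt rank at most $M$. Therefore
\begin{equation}\label{eq:Y}
|\bra\xi Y\ket\xi|\le K\max_{i,j}\|\Delta_{ij}\|_{(M)} .
\end{equation}

Fix $r<\Eb_\OO$, and let $\tau=\Lambda(\Phi_M)$ with $\Lambda\in\OO$ and $M\le2^{nr}$. We claim that $\Tr\tau Y\to0$, uniformly in $\Lambda$ and $M$.
\begin{itemize}
\item If $\OO=\LOCC$, then $\tau$ is a mixture of vectors of Schmidt rank at most $M$, and $M\le2^{m(\Smin-2\delta)}$ for large $n$. The claim follows from~\eqref{eq:Y} and~\eqref{eq:a}.
\item If $\OO=\NE$, then $\tau=M\tau_+-(M-1)\tau_-$ with $\tau_\pm\in\SEP$. Applying~\eqref{eq:Y} to product vectors and using~\eqref{eq:b}, we get $|\Tr\tau Y|\le2MK\,2^{-m\Eb_{\NE}+o(m)}\to0$.
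\end{itemize}
In both cases~\eqref{eq:split} gives $\Tr\tau X\le K^{-2}+o(1)$. By~\eqref{eq:pass} and~\eqref{eq:fidtest},
\[
F(\omega_n,\tau)\le K^{-2}+o(1).
\]
If $\e<1-K^{-2}$, it follows that $C^\e_\OO(\omega_n)>nr$ for all large $n$. Together with part 1, this proves the claims on the costs in part 2.\qed

\subsection{Third act. The squashed entanglement}\label{sec:act3}

The conditioning system in $\Esq$ has unbounded dimension, so we cannot use a net of extensions. Instead we observe that all extensions nearly share a symmetry, and we exploit it through an uncertainty relation. For completeness we include the short proof of this relation, which follows the method of Frank and Lieb~\cite{FL}.

\begin{lemma}[Uncertainty relation for channels~\cite{GJL}]\label{lem:ucr}
Let $\Lambda_1:R\to R_1$ and $\Lambda_2:R\to R_2$ be channels between finite-dimensional systems. Let $c$ be the operator norm of the Choi matrix $\sum_{a,a'}\kb a{a'}\otimes\Lambda_2\Lambda_1^\dagger(\kb a{a'})$. Then every finite-dimensional state $\phi_{RE}$ satisfies
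\[
S(R_1|E)_{\Lambda_1(\phi)}+S(R_2|E)_{\Lambda_2(\phi)}-S(R|E)_\phi\ge-\log c .
\]
\end{lemma}

\begin{proof}
By continuity we may assume $\phi>0$. After restricting the output spaces, $\phi_i\coloneqq\Lambda_i(\phi)>0$ as well. The operator Jensen inequality gives $\Lambda_i^\dagger(\log\phi_i)\le\log\Lambda_i^\dagger(\phi_i)$. Hence the left-hand side is at least
\[
\Tr\phi(\log\phi-H)\ge-\log\Tr2^H,\qquad H\coloneqq\log\Lambda_1^\dagger(\phi_1)+\log\Lambda_2^\dagger(\phi_2)-\log\phi_E .
\]
By Lieb's triple matrix inequality~\cite{Lieb},
\[
\Tr2^H\le\int_0^\infty\Tr\big[\phi_2\,(\phi_E+s)^{-1}\,\Lambda_2\Lambda_1^\dagger(\phi_1)\,(\phi_E+s)^{-1}\big]\,ds .
\]
The map $y\mapsto c\Tr[y]\id-\Lambda_2\Lambda_1^\dagger(y)$ has a positive Choi matrix, so it is completely positive. Thus $\Lambda_2\Lambda_1^\dagger(\phi_1)\le c\,\id\otimes\phi_E$, and the integral is at most $c\int_0^\infty\Tr\phi_E^2(\phi_E+s)^{-2}ds=c$.
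\end{proof}

Let $\Omega$ be any extension of $\omega_n$ to a system $E$. All error terms below are uniform in $\Omega$ and $E$. We use the Alicki--Fannes inequality~\cite{AF} in the following form: if a system has dimension $2^{O(n)}$, then a perturbation of size $o(1)$ in trace norm changes its entropy conditioned on $E$ by $o(n)$.

\paragraph{Step 1: The symmetry.}
Let $\widehat\Omega\coloneqq\Pi\Omega\Pi/\Tr\Pi\Omega$ and $\phi\coloneqq\Tr_J\widehat\Omega$. By~\eqref{eq:onPi}, $\|\widehat\Omega-\Omega\|_1\to0$. Strong subadditivity and continuity give
\begin{equation}\label{eq:cmi}
I(A^n{:}B^n|E)_\Omega\ge I(\sA{:}\sB|E)_\phi-o(n).
\end{equation}
With $\zeta\coloneqq e^{2\pi\mathrm i/K}$, define
\[
W\coloneqq\sum_j\zeta^je_{jj},\qquad V\coloneqq\sum_j\zeta^{-j}\kb jj_J .
\]
Then $W$ is a unitary on the range $R$ of $P$, and $(V\otimes W)\Pi=\Pi$. So $\phi$ is supported on $R\otimes E$, and tracing out $J$ gives $W\phi W^\dagger=\phi$. Since $\sum_j\zeta^j=0$, equation~\eqref{eq:c} shows that
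\begin{equation}\label{eq:Wt}
\widetilde W\coloneqq LWL^\dagger=\sum_j\zeta^j\Delta_{jj}\qquad\text{satisfies}\qquad\|\widetilde W^\Gamma\|_\infty^2\le2^{-mI(A:B)+o(m)} .
\end{equation}

\paragraph{Step 2: Two channels.}
Let $N\coloneqq d^{2m}$. Define channels from $R$ to $\sA\oplus\mathbb C^N$ and to $\sB\oplus\mathbb C^N$ by
\begin{align*}
\Lambda_1(x)&\coloneqq\Tr_{\sB}[LxL^\dagger]\;\oplus\;\Tr[(\id-L^\dagger L)x]\,\frac{\id_N}N,\\
\Lambda_2(x)&\coloneqq\Tr_{\sA}[LWxW^\dagger L^\dagger]\;\oplus\;\Tr[(\id-L^\dagger L)WxW^\dagger]\,\frac{\id_N}N .
\end{align*}
The Choi matrix of $\Lambda_2\Lambda_1^\dagger$ has trace $\dim R\le d^m$, and it splits into four diagonal blocks. Three of them contain a tensor factor $\id_N/N$, so their norm is at most $d^m/N=d^{-m}\le2^{-mI(A:B)}$. The fourth is the Choi matrix of $y\mapsto\Tr_{\sA}[\widetilde W(y\otimes\id_{\sB})\widetilde W^\dagger]$. Its entry in row $(a,b)$ and column $(a',b')$ is
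\[
\sum_{\alpha,\beta}\widetilde W_{\alpha b,\,a\beta}\,\overline{\widetilde W_{\alpha b',\,a'\beta}}\,,
\]
so it equals $\widetilde W^\Gamma(\widetilde W^\Gamma)^\dagger$. By~\eqref{eq:Wt}, Lemma~\ref{lem:ucr} applies with $c\le2^{-mI(A:B)+o(m)}$.

\paragraph{Step 3: Conclusion.}
We have $\|\phi_{\sA\sB}-\sigma\|_1\to0$. Hence~\eqref{eq:gentle} gives $\|(\id-L)\sqrt\phi\|_2\to0$, and so $\|L\phi L^\dagger-\phi\|_1\to0$. Therefore $\Lambda_1(\phi)$ is $o(1)$-close to $\phi_{\sA E}\oplus0$. Because $W\phi W^\dagger=\phi$, also $\Lambda_2(\phi)$ is $o(1)$-close to $\phi_{\sB E}\oplus0$. Lemma~\ref{lem:ucr} and continuity now give
\[
I(\sA{:}\sB|E)_\phi=S(\sA|E)_\phi+S(\sB|E)_\phi-S(\sA\sB|E)_\phi\ge nI(A{:}B)-o(n).
\]
By~\eqref{eq:cmi}, $\Esq(\omega_n)\ge\frac n2I(A{:}B)-o(n)$. This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{rem}[A classical defect]
For $\e<1/2$, the defect can be a single classical bit. Take $K=2$ in Proposition~\ref{prop:sub}, and let $J$ be spanned by two orthogonal product vectors of the first site. Replace $\Pi$ by $\Pi'\coloneqq\sum_j\kb jj\otimes e_{jj}$, and replace the first term of $\omega_n$ in~\eqref{eq:source} by $\Pi'(\id_J\otimes\sigma)$. The defect now records the outcome of a random binary measurement that leaves $\sigma$ unchanged on average. We have $L\Pi'L^\dagger\le\frac12\id+\sum_j\kb jj\otimes\Delta_{jj}$ and $(V\otimes W)\Pi'=\Pi'$. Sections~\ref{sec:act2} and~\ref{sec:act3} thus apply with $1/2$ in place of $K^{-2}$.
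\end{rem}

\end{document}
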